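# On automatic and rate-optimal extreme expectile estimation under integrated second-order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit theory of bias-reduced extreme expectile estimators for heavy tails rests on a second-order condition on the survival function. It also restricts the effective sample size, which can slow convergence by a power of the sample size. We assume only that the survival function becomes second-order regularly varying, with a negative second-order parameter, after some number of integrations. This admits count data for which the usual condition fails. We consider independent, identically distributed and integrable data with tail index below 1. For levels at or beyond the edge of the sample, under the usual bound on the range of extrapolation, we find the best rate of convergence that can hold at every distribution of the model. It is a sum of three terms, due to extrapolation, to local irregularities of the right tail, and to the left tail. A single data-driven estimator attains it, and has a centred Gaussian limit after studentisation whenever the first term dominates. We also find the optimal rate for extreme quantiles in this model. It can be polynomially slower.

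**Keywords:** Bias reduction, Count data, Expectiles, Extrapolation, Heavy tails, Optimal rates, Tauberian remainders.

## 1 Introduction

For an integrable random variable $Y$ with mean $\mu$, the expectile $\xi_\beta$ of level $\beta\in(0,1)$ minimises an asymmetrically weighted squared loss (Newey and Powell, 1987). Equivalently, it is the only solution of
$$(2\beta-1)\,\Pi(\xi_\beta)=(1-\beta)(\xi_\beta-\mu),\qquad \Pi(y)=\mathbb E(Y-y)_+. \tag{1}$$
For $\beta\ge1/2$ it is a coherent and elicitable risk measure (Bellini et al., 2014; Ziegel, 2016). Equation (1) shows two differences with the quantile $q_\beta$. The expectile involves the survival function $\overline F$ only through its integral, and it depends on the left tail through $\mu$.

Estimators of extreme expectiles for heavy tails were introduced by Daouia et al. (2018, 2020). Girard, Stupfler and Usseglio-Carleve (2022), hereafter GSU, built bias-reduced versions and found their limit law. This theory treats an extreme expectile as a corrected extreme quantile. It therefore inherits the regularity assumption needed for quantiles, and adds a condition to control the correction.

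We relax both requirements, in three steps. First, we impose the second-order condition only on the $m$-fold integrated tail, and prove the conclusion of the main theorem of GSU for a new estimator under weaker conditions. Second, we estimate the tail parameters automatically in this model. Third, we prove that the resulting rate is optimal at extreme levels.

To give an example, take the level $1-1/n$ and an auxiliary function proportional to $t^\rho$ with $\rho<0$. Suppose that the tail index $\gamma$ lies in $[\gamma_0,1)$, and that $Y_-=\max(-Y,0)$ has a moment of order $s\in[1,2]$. The optimal rate for the relative error, from $n$ independent observations, is then
$$n^{-|\rho|/(1+2|\rho|)}\log n+n^{-2|\rho|/(m+1)}+n^{-(\gamma_0+1-1/s)}.$$
The theorem of GSU covers $m=0$ only. It gives at best the first term with $|\rho|$ replaced by $\min(\gamma,|\rho|)$. For the quantile of the same level, the third term disappears and the exponent of the second is halved.

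Section 2 reviews existing results. Section 3 contains our estimators and theorems, and Section 4 gives examples. Proofs are in the Appendix.

## 2 State of the art on bias-reduced extreme expectile estimation

Throughout, $Y_1,\dots,Y_n$ are independent copies of $Y$, with sample mean $\overline Y_n$ and order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. The target level is $\beta_n=1-p_n$. The usual assumption is the following.

$\mathcal C_2(\gamma,\rho,A)$: We have $\gamma>0$ and $\rho\le0$. The function $A$ has constant sign and tends to 0, $|A|$ is regularly varying with index $\rho$, and for all $z>0$,
$$\lim_{y\to\infty}\frac1{A(1/\overline F(y))}\left(\frac{\overline F(zy)}{\overline F(y)}-z^{-1/\gamma}\right)=z^{-1/\gamma}\,\frac{z^{\rho/\gamma}-1}{\gamma\rho}.$$
The right-hand side is defined by continuity at $\rho=0$.

**Bias-reduced estimators.** Theorem 2 of GSU assumes $\mathbb E|Y|<\infty$ and $\mathcal C_2(\gamma,\rho,A)$ with $\gamma<1$, $\rho<0$ and $A(t)=b\gamma t^\rho$. The effective sample size $k_n$ is deterministic, with
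$$k_n\to\infty,\quad \frac{k_n}n\to0,\quad d_n:=\frac{k_n}{np_n}\to\infty,\quad v_n:=\frac{\log d_n}{\sqrt{k_n}}\to0, \tag{2}$$
$$\sqrt{k_n}A(n/k_n)\to\lambda_1\in\mathbb R,\qquad \sqrt{k_n}/q_{1-k_n/n}\to\lambda_2\in\mathbb R. \tag{3}$$
Suppose that sufficiently accurate estimators of $b$ and $\rho$ are given, and that $\sqrt{k_n}(\overline\gamma-\gamma)\xrightarrow{d}\Gamma$. The theorem states that the relative error of their quantile-based estimator, divided by $v_n$, converges to $\Gamma$. Their least squares version, and their Theorem 1 on tail index estimation, further require $\gamma<1/2$ and at least two moments of $Y_-$.

The second condition in (3) forces $k_n=O(n^{2\gamma/(1+2\gamma)})$. When $\gamma<|\rho|$, this excludes the order $n^{2|\rho|/(1+2|\rho|)}$ targeted by the selection rules of GSU.

Daouia et al. (2024) refine the associated confidence intervals, Davison et al. (2023) treat time series, and Abbas et al. (2025) use Generalised Pareto extrapolation. To our knowledge, all such results put a second-order condition on $\overline F$ itself or on its inverse. Matsui et al. (2013) describe the difficulties that rounded data cause for classical tail index estimators.

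**Optimal rates and threshold selection.** Lower bounds for the tail index and for quantiles are given by Hall and Welsh (1984), Drees (1998) and Novak (2014). Drees and Kaufmann (1998) and Guillou and Hall (2001) select the threshold sequentially. Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025) obtain adaptive rates from an upper bound on the bias, up to iterated logarithms. Stronger assumptions allow faster rates; see for instance Zhou (2026), who works with an expansion of the density. We move towards weaker assumptions.

## 3 Bias reduction methodology under integrated second-order conditions

### 3.1 Rationale for the model

Write $\log_+z=\log\max(z,1)$, and read $\log_+^0z$ as $\mathbb 1\{z>1\}$. For an integer $m\ge0$, consider the following condition.

$\mathcal C_2^{(m)}(\gamma,\rho,A)$: We have $\gamma>0$ and $\rho<0$. The function $A$ has constant sign, $|A|$ is regularly varying with index $\rho$, and for some $C>0$,
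$$\frac1{m!\,\gamma^m}\,\mathbb E\left[\log_+^m\frac{Y}{Ct^\gamma}\right]=\frac1t\left(1+\frac{A(t)}{\gamma\rho(1-\rho)^m}(1+o(1))\right)\quad\text{as }t\to\infty.$$

Up to a constant, the left-hand side is $\overline F$ integrated $m$ times on the logarithmic scale. For $m=0$ the condition is equivalent to $\mathcal C_2(\gamma,\rho,A)$ with $\rho<0$, by Theorem B.2.2 of de Haan and Ferreira (2006) applied to $\log(y^{1/\gamma}\overline F(y))$. Larger values of $m$ arise with count data.

**Proposition 1.** *Let $Y$ be integer-valued, with $\mathbb P(Y=l)=c_0l^{-1-1/\gamma}\big(1+b\,l^{-\tau}(1+o(1))\big)$ as $l\to\infty$, where $c_0,\gamma,\tau>0$ and $b\ne0$. Then $\mathcal C_2^{(m)}(\gamma,-\tau\gamma,A)$ holds for every $m\ge\lfloor\tau\rfloor$, with $A(t)$ proportional to $t^{-\tau\gamma}$. If $\tau\ge1$, then $\mathcal C_2$ fails for every choice of its parameters.*

The next result shows what the integrated condition implies for quantiles and expectiles. Put
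$$t_\beta(\gamma)=\frac\gamma{1-\gamma}\cdot\frac{2\beta-1}{1-\beta}.$$

**Proposition 2.** *Assume $\mathcal C_2^{(m)}(\gamma,\rho,A)$. Then $\mathcal C_2^{(m+1)}(\gamma,\rho,A)$ holds, and as $p=1-\beta\to0$,*
$$q_\beta=Cp^{-\gamma}\left[1+O(|A(1/p)|)+o\big(|A(1/p)|^{1/(m+1)}\big)\right]. \tag{4}$$
*If moreover $\gamma<1$ and $\mathbb E|Y|<\infty$, then*
$$\xi_\beta^{1-\gamma}(\xi_\beta-\mu)^\gamma=C\,t_\beta(\gamma)^\gamma\left[1+O(|A(1/p)|)+o\big(|A(1/p)|^{2/(m+1)}\big)\right]. \tag{5}$$

The last exponent in (5) is twice that in (4). Also, (5) has no remainder of order $1/q_\beta$, because the mean stays inside the left-hand side. For $m=0$, (5) is a rearrangement of Equation (11) of GSU, which goes back to Daouia et al. (2018). For general $m$ we use a smoothing argument that is classical in Tauberian remainder theory (see Korevaar, 2004).

### 3.2 Construction of the extreme expectile estimator

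Given estimators $\overline C>0$ and $\overline\gamma\in(0,1)$, let $\overline\xi_\beta$ be the solution $y>\max(0,\overline Y_n)$ of
$$y^{1-\overline\gamma}(y-\overline Y_n)^{\overline\gamma}=\overline C\,t_\beta(\overline\gamma)^{\overline\gamma}. \tag{6}$$
The left-hand side increases from 0 to infinity, so the solution exists and is unique for $\beta>1/2$. Here and below, an estimator is given an arbitrary positive value when its formula is undefined. We require
$$\overline\gamma-\gamma=O_{\mathbb P}(k_n^{-1/2}),\qquad \log\frac{\overline C(n/k_n)^{\overline\gamma}}{C(n/k_n)^\gamma}=O_{\mathbb P}(k_n^{-1/2}). \tag{7}$$

**Theorem 1.** *Assume $\mathbb E|Y|<\infty$ and $\mathcal C_2^{(m)}(\gamma,\rho,A)$ with $\gamma<1$. Suppose that (2) and (7) hold and that $\sqrt{k_n}A(n/k_n)=O(1)$.*

*(i) We have*
$$\log\frac{\overline\xi_{\beta_n}}{\xi_{\beta_n}}=(\overline\gamma-\gamma)\log d_n+O_{\mathbb P}(k_n^{-1/2})+o_{\mathbb P}\big(|A(1/p_n)|^{2/(m+1)}\big)+O_{\mathbb P}(p_n^\gamma)\,|\overline Y_n-\mu|. \tag{8}$$

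*(ii) Let $s\in[1,2]$. Assume either that $\mathbb E|Y|^s<\infty$, or that $\mathbb EY_-^s<\infty$ and $np_n=O(1)$. If*
$$|A(1/p_n)|^{2/(m+1)}+n^{1/s-1}p_n^\gamma=O(v_n), \tag{9}$$
*then the last three terms in (8) are $o_{\mathbb P}(v_n)$. In particular, $\sqrt{k_n}(\overline\gamma-\gamma)\xrightarrow{d}\Gamma$ implies*
$$\frac{\sqrt{k_n}}{\log d_n}\left(\frac{\overline\xi_{\beta_n}}{\xi_{\beta_n}}-1\right)\xrightarrow{d}\Gamma.$$

The first term in (9) imposes no restriction when $m\le1$, and the second imposes none when $s=2$.

Every setting of Theorem 2 of GSU is covered, with the same limit $\Gamma$. Indeed, (3) implies (9) with $m=0$ and $s=1$. Moreover, $\overline C=Y_{n-k_n,n}(k_n/n)^{\overline\gamma}$ then satisfies (7), by (4) and the relative $\sqrt{k_n}$-consistency of $Y_{n-k_n,n}$ (de Haan and Ferreira, 2006, Theorem 2.4.8).

### 3.3 Automatic estimation of the tail parameters

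When $m\ge1$, order statistics inherit the irregularities of $\overline F$, so we use smoothed counts instead. Fix constants $h,c>0$ and an integer $J\ge2$. Fix also an infinitely differentiable function $\phi\ge0$, supported in $[0,h]$ and not identically zero. Set
$$N_j=\sum_{i:Y_i>0}\phi(\log Y_i-jh),\qquad S_j=\sum_{i:Y_i>0}\phi^2(\log Y_i-jh),\qquad L_\phi(z)=z\int\phi(u)e^{-zu}\,du.$$

**Choice of the threshold.** For a Pareto tail, $\log\mathbb EN_j$ is affine in $j$. We measure the departure from this by
$$D_j=\log N_{j-3}-2\log N_{j-2}+\log N_{j-1}.$$
With $j_0=\lceil h^{-1}\log Y_{n-\lfloor n/\log n\rfloor,n}\rceil$, define
$$\widehat\lambda=D_{j_0+1}/D_{j_0},\qquad \widehat\jmath=\min\{j\ge j_0:\sqrt{N_{j-1}}\,|D_j|\le c\}.$$
The search also stops if $D_j$ is undefined.

**Bias reduction.** For $j=\widehat\jmath$, regress $\log N_{j+l}$, $0\le l\le J$, on $(1,-lh,\widehat\lambda^{\,l})$ by least squares with weights $N_{j+l}^2/S_{j+l}$. Let $\widehat\theta$ and $\widehat\alpha$ be the first two coefficients. Let $\widehat V$ be the $(2,2)$ entry of $(\mathsf X^\top\mathsf W\mathsf X)^{-1}$, where $\mathsf X$ is the design matrix and $\mathsf W$ is the diagonal matrix of weights. Put
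$$\widehat\gamma=1/\widehat\alpha,\qquad \widehat\sigma=\widehat\gamma^2\widehat V^{1/2},\qquad \widehat k=e^{\widehat\theta}/L_\phi(\widehat\alpha),\qquad \widehat C=e^{\widehat\jmath h}(\widehat k/n)^{\widehat\gamma}.$$
Finally, let $\widehat\xi_\beta$ solve (6) with $(\widehat C,\widehat\gamma)$. None of these steps uses $\gamma$, $\rho$, $A$, $m$ or $s$.

Power laws are commonly fitted to binned data (Virkar and Clauset, 2014). The third regressor plays the role of the second-order term in Feuerverger and Hall (1999), with its exponent estimated externally as in Gomes and Martins (2002). Comparing a bias diagnostic with a fixed critical value is an idea of Guillou and Hall (2001). Here the diagnostic uses only cells below those in the regression, which keeps the limit Gaussian.

Let $k_n^*$ satisfy $\sqrt{k_n^*}\,|A(n/k_n^*)|\to1$. Such a sequence is obtained by asymptotic inversion of $t/A^2(t)$, and $k_n^*=n^{2|\rho|/(1+2|\rho|)+o(1)}$ (Bingham et al., 1987, Theorem 1.5.12). The symbol $\asymp_{\mathbb P}$ means that a ratio and its inverse are bounded in probability.

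**Theorem 2.** *Assume $\mathcal C_2^{(m)}(\gamma,\rho,A)$ for some $m\ge0$.*

*(i) The pair $(\widehat C,\widehat\gamma)$ satisfies (7) with $k_n=k_n^*$. Moreover $\widehat k\asymp_{\mathbb P}k_n^*$, $\widehat\sigma\asymp_{\mathbb P}(k_n^*)^{-1/2}$ and*
$$(\widehat\gamma-\gamma)/\widehat\sigma\xrightarrow{d}\mathcal N(0,1).$$

*(ii) Suppose also that $\gamma<1$, that the moment assumption of Theorem 1(ii) holds, and that (2) and (9) hold with $k_n=k_n^*$. Then*
$$\frac{\log(\widehat\xi_{\beta_n}/\xi_{\beta_n})}{\widehat\sigma\,\log(\widehat k/(np_n))}\xrightarrow{d}\mathcal N(0,1).$$

Part (i) is our counterpart of Theorem 1 of GSU. It needs no moment assumption, no upper bound on $\gamma$ and no parametric form for $A$. Part (ii) gives confidence intervals with asymptotically exact coverage.

### 3.4 Optimality

Fix $\gamma_0\in(0,1)$, $m\ge0$, $s\in[1,2]$, and $\rho$ and $A$ as in Section 3.1. Let $\mathcal F$ be the set of distributions that satisfy $\mathbb EY_-^s<\infty$ and $\mathcal C_2^{(m)}(\gamma,\rho,A)$ for some $\gamma\in[\gamma_0,1)$.

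Call a positive sequence $(w_n)$ *attainable for expectiles* if some positive estimators $T_n$ satisfy $\log(T_n/\xi_{\beta_n})=O_{\mathbb P}(w_n)$ under every $F\in\mathcal F$. These estimators may depend on $\gamma_0,\rho,A,m$ and $s$. Attainability for quantiles is defined in the same way.

**Theorem 3.** *Suppose that $np_n=O(1)$ and $\log(1/p_n)=o(\sqrt{k_n^*})$.*

*(i) A sequence $(w_n)$ is attainable for expectiles if and only if $R_n=O(w_n)$, where*
$$R_n=\frac{\log(1/p_n)}{\sqrt{k_n^*}}+|A(1/p_n)|^{2/(m+1)}+n^{1/s-1}p_n^{\gamma_0}.$$
*The automatic estimator $\widehat\xi_{\beta_n}$ attains $R_n$.*

*(ii) A sequence $(w_n)$ is attainable for quantiles if and only if $Q_n=O(w_n)$, where*
$$Q_n=\frac{\log(1/p_n)}{\sqrt{k_n^*}}+|A(1/p_n)|^{1/(m+1)}.$$
*The estimator $\widehat Cp_n^{-\widehat\gamma}$ attains $Q_n$.*

At these levels, the rate conditions of Theorem 1 are therefore necessary. Indeed, let (2) hold, and suppose that some estimator has relative error $O_{\mathbb P}(v_n)$ throughout $\mathcal F$. Then (9) holds with $\gamma=\gamma_0$. Since $\log d_n\le\log(1/p_n)$, we also get $k_n=O(k_n^*)$, and hence $\sqrt{k_n}A(n/k_n)=O(1)$.

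## 4 Examples

Take $p_n=1/n$ and $A(t)$ proportional to $t^\rho$. By Theorems 2 and 3, a studentised Gaussian limit at the rate $n^{-|\rho|/(1+2|\rho|)}\log n$ is possible throughout $\mathcal F$ if and only if
$$m\le1+4|\rho|\qquad\text{and}\qquad \gamma_0+1-\frac1s\ge\frac{|\rho|}{1+2|\rho|}.$$
For quantiles, this rate is attainable if and only if $m\le2|\rho|$.

Thus, when $s=2$ and $m>2|\rho|$, the extreme expectile can be estimated polynomially faster than the extreme quantile. For instance, $m=1$ and $\rho=-1/4$ give the optimal rates $n^{-1/6}\log n$ and $n^{-1/8}$. The order is reversed when $m=0$, $s=1$ and $\gamma_0<|\rho|/(1+2|\rho|)$.

Table 1 compares the rates of the limit theorems for four distributions. The last two fall under Proposition 1. The Yule–Simon law has $\tau=1$. A Student variable with $\nu>1$ degrees of freedom, rounded to the nearest integer, has $\tau=2$ and $b=(\nu+1)(2-11\nu)/24$.

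| Distribution | $\gamma$ | $\rho$ | $m$ | Best rate in Theorem 2 of GSU | Rate in Theorem 2(ii) |
|---|---|---|---|---|---|
| Burr | $1/10$ | $-1$ | 0 | $n^{-1/12}\log n$ | $n^{-1/3}\log n$ |
| Fréchet | $1/4$ | $-1$ | 0 | $n^{-1/6}\log n$ | $n^{-1/3}\log n$ |
| Yule–Simon | $1/3$ | $-1/3$ | 1 | not covered | $n^{-1/5}\log n$ |
| Rounded Student | $1/3$ | $-2/3$ | 2 | not covered | $n^{-2/7}\log n$ |

*Table 1: Rates of convergence at the level $1-1/n$.*

Our limit theorems hold for each fixed distribution, and optimality refers to the whole class $\mathcal F$. We make no claim about uniformity, optimal constants or finite-sample performance.

## Appendix: Mathematical proofs

The letter $K$ denotes a finite positive constant that may change from line to line. Put $\alpha=1/\gamma$, $\tau=-\rho/\gamma$ and $X=\log Y$, with $X=-\infty$ if $Y\le0$. Define
$$G_0(x)=\mathbb P(X>x),\qquad G_i(x)=\int_x^\infty G_{i-1}(u)\,du=\frac{\mathbb E(X-x)_+^i}{i!},$$
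$$t(x)=(e^x/C)^\alpha,\qquad a(x)=\frac{A(t(x))}{\gamma\rho}.$$
By the uniform convergence theorem (Bingham et al., 1987, Theorem 1.5.2), $a(x+u)/a(x)\to e^{-\tau u}$ as $x\to\infty$, uniformly in $u\ge-1$. In particular,
$$|A(t')|\le2|A(t)|\quad\text{for all }t'\ge t\text{ when }t\text{ is large}. \tag{10}$$
Condition $\mathcal C_2^{(m)}(\gamma,\rho,A)$ therefore says that, uniformly in $u\ge-1$,
$$t(x)G_m(x+u)=\frac{e^{-\alpha u}}{\alpha^m}+a(x)\frac{e^{-(\alpha+\tau)u}}{(\alpha+\tau)^m}+o(|a(x)|)\,e^{-\alpha u}. \tag{11}$$

**Proof of Proposition 1.** For $z>0$, let $f(u)=u^{-z-1}\log^m(u/y)/m!$ if $u>y$, and $f(u)=0$ otherwise. Its integral is $y^{-z}z^{-m-1}$. Its derivatives of order less than $m$ are absolutely continuous. By scaling, the total variation of $f^{(m)}$ is a constant times $y^{-z-m-1}$.

The Euler–Maclaurin formula bounds $|\sum_lf(l)-\int f|$ by a constant times this total variation. Taking $z=\alpha$ and $z=\alpha+\tau$, we get for every $m\ge0$
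$$G_m(\log y)=c_0y^{-\alpha}\left[\alpha^{-m-1}+b(\alpha+\tau)^{-m-1}y^{-\tau}(1+o(1))+O(y^{-m-1})\right].$$
If $m+1>\tau$, this is $\mathcal C_2^{(m)}$ with $C^\alpha=c_0/\alpha$ and $a(\log y)=b\alpha y^{-\tau}/(\alpha+\tau)$.

If $\tau\ge1$, the case $m=0$ gives $\overline F(y)=(y/C)^{-\alpha}(1+O(1/y))$. Suppose that $\mathcal C_2$ held with some auxiliary function $A'$. The tail index would be $\gamma$, and taking $z=2$ in $\mathcal C_2$ would give $A'(1/\overline F(y))=O(1/y)$. The convergence in $\mathcal C_2$ is locally uniform in $z$ (de Haan and Ferreira, 2006, Theorem 2.3.9). Hence, along the integers,
$$\overline F(l+1/2)/\overline F(l)=(1+1/(2l))^{-\alpha}+o(1/l).$$
This is impossible, because the left-hand side equals 1. □

**Proof of Proposition 2.** Integrating (11) over $u\ge0$ gives $\mathcal C_2^{(m+1)}(\gamma,\rho,A)$. We next show that
$$t(x)G_i(x)=\gamma^i+O(|a(x)|)+o\big(|a(x)|^{(i+1)/(m+1)}\big),\qquad i=0,1. \tag{12}$$
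For $m=0$ this follows from $\mathcal C_2^{(0)}$ and $\mathcal C_2^{(1)}$. Let $m\ge1$, and for $0\le i\le m$ and $|u|\le1$ put
$$\Delta_i(u)=t(x)G_i(x+u)-\alpha^{-i}e^{-\alpha u}-a(x)(\alpha+\tau)^{-i}e^{-(\alpha+\tau)u}.$$
For $i\ge1$, $\Delta_i$ is absolutely continuous with derivative $-\Delta_{i-1}$. By (11), there is $\eta=\eta(x)>0$ such that $\sup|\Delta_m|\le\eta^{m+1}=o(|a(x)|)$.

Let $\psi$ be a smooth probability density with compact support in $(0,1)$. For large $x$ and $|u|\le1/2$, integrating by parts $m-i$ times gives
$$\left|\int\Delta_i(u\pm\eta z)\psi(z)\,dz\right|\le K\eta^{i-m}\sup|\Delta_m|\le K\eta^{i+1}. \tag{13}$$
Since $G_0$ is nonincreasing, for $0\le z\le1$ we have
$$\Delta_0(u+\eta z)-K\eta\le\Delta_0(u)\le\Delta_0(u-\eta z)+K\eta.$$
Averaging against $\psi$ and using (13) gives $|\Delta_0|\le K\eta$ on $[-1/2,1/2]$. It follows that $|\Delta_1(\eta z)-\Delta_1(0)|\le K\eta^2$. Then (13) with $i=1$ gives $|\Delta_1(0)|\le K\eta^2$. This proves (12).

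In particular, $\overline F(y)\sim(y/C)^{-\alpha}$. Formula (4) follows from (12) with $i=0$ and from $\overline F(q_\beta)\le p\le\overline F(q_\beta-)$.

Now let $\gamma<1$. Taylor's formula for the exponential function gives
$$\Pi(e^x)=e^xG_1(x)+\int_x^\infty e^uG_1(u)\,du.$$
By (10) and (12) with $i=1$,
$$\Pi(y)=\frac\gamma{1-\gamma}\,C^\alpha y^{1-\alpha}(1+\varepsilon(y)),\qquad \varepsilon(e^x)=O(|a(x)|)+o\big(|a(x)|^{2/(m+1)}\big).$$
Equation (1) becomes $(\xi_\beta-\mu)\xi_\beta^{\alpha-1}=C^\alpha t_\beta(\gamma)(1+\varepsilon(\xi_\beta))$. Since $\xi_\beta\to\infty$, we get $t(\log\xi_\beta)\sim t_\beta(\gamma)\asymp1/p$, and so $|a(\log\xi_\beta)|\asymp|A(1/p)|$. Raising the equation to the power $\gamma$ gives (5). □

**Proof of Theorem 1.** We drop the index $n$ from $k,p,d,\beta$. Let $\zeta$ be the left-hand side of (5), let $\overline\zeta$ be the right-hand side of (6), and put $B=|A(1/p)|^{2/(m+1)}$. We have
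$$\log\overline\zeta=\log\big(\overline C(n/k)^{\overline\gamma}\big)+\overline\gamma\log d+\overline\gamma\log\frac{\overline\gamma(2\beta-1)}{1-\overline\gamma}.$$
By (10), $A(1/p)=O(k^{-1/2})$. Hence (5) and (7) give
$$\delta:=\log(\overline\zeta/\zeta)=(\overline\gamma-\gamma)\log d+O_{\mathbb P}(k^{-1/2})+o(B)=o_{\mathbb P}(1).$$

For $z\in\mathbb R$ and $g\in(0,1)$, let $f=f(z,g)$ be the solution of $(1-g)f+g\log(e^f-z)=0$. It is smooth, by the implicit function theorem. By homogeneity,
$$\log\xi_\beta=\log\zeta+f(\mu/\zeta,\gamma),\qquad \log\overline\xi_\beta=\log\overline\zeta+f(\overline Y_n/\overline\zeta,\overline\gamma).$$
As $\zeta\asymp p^{-\gamma}$, both arguments of $f$ tend to $(0,\gamma)$ in probability. Since $f$ is Lipschitz near that point,
$$\log(\overline\xi_\beta/\xi_\beta)=\delta+O_{\mathbb P}(k^{-1/2})+O_{\mathbb P}(p^\gamma)\big(|\overline Y_n-\mu|+|\delta|\big).$$
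Finally $p^\gamma\log d\le p^\gamma\log(1/p)\to0$, so $p^\gamma\delta=o_{\mathbb P}(k^{-1/2}+B)$. This proves (i).

For (ii), we use the Marcinkiewicz–Zygmund law: a centred sample mean is $o_{\mathbb P}(n^{1/s-1})$ under a moment of order $s\in[1,2)$. Under a second moment it is $O_{\mathbb P}(n^{-1/2})$. So, if $\mathbb E|Y|^s<\infty$,
$$p^\gamma|\overline Y_n-\mu|=o_{\mathbb P}(n^{1/s-1}p^\gamma)+O_{\mathbb P}(n^{-1/2}). \tag{14}$$

Suppose instead that $\mathbb EY_-^s<\infty$ and $np=O(1)$. Define $s'$ by $1/s'=\min(1,\gamma+1/2)$. Then $1\le s'<\min(2,1/\gamma)$, so $\mathbb EY_+^{s'}<\infty$. The positive parts therefore contribute $O_{\mathbb P}(n^{1/s'-1-\gamma})=O_{\mathbb P}(n^{-1/2})$, and (14) holds again. Combining (8), (9) and (14) completes the proof. □

**Proof of Theorem 2.** Taylor's formula gives $\mathbb E\phi(X-x)=\int\phi^{(m+1)}(u)G_m(x+u)\,du$. Inserting (11) and integrating by parts, we obtain
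$$t(x)\,\mathbb E\phi(X-x)=L_\phi(\alpha)+a(x)L_\phi(\alpha+\tau)+o(|a(x)|).$$
The same holds for $\phi^2$. Put $\kappa_j=n/t(jh)=nC^\alpha e^{-\alpha hj}$. Then $\mathbb ES_j/\kappa_j\to L_{\phi^2}(\alpha)$ as $j\to\infty$, and
$$\log N_j=\log(\kappa_jL_\phi(\alpha))+b_j+e_j,\qquad e_j=\log(N_j/\mathbb EN_j). \tag{15}$$
Here $b_j\sim a(jh)L_\phi(\alpha+\tau)/L_\phi(\alpha)$ does not depend on $n$. Thus $b_{j+1}/b_j\to\lambda:=e^{-\tau h}\in(0,1)$, and $|b_j|$ is eventually decreasing. The deterministic part of $D_j$ is
$$\overline D_j=b_{j-3}-2b_{j-2}+b_{j-1}\sim(1-\lambda)^2\lambda^{-3}b_j.$$

Write $k^*=k_n^*$, and define $j^*$ by $\kappa_{j^*+1}<k^*\le\kappa_{j^*}$. Then $j^*\asymp\log n$ and $|b_{j^*}|\asymp(k^*)^{-1/2}$. Since $\overline F(y)\sim(y/C)^{-\alpha}$, Chebyshev's inequality for exceedance counts gives $Y_{n-\lfloor n/\log n\rfloor,n}/(\log n)^\gamma\to C$ in probability. Hence $j_0\to\infty$ and $j^*-j_0\to\infty$ in probability.

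*Step 1: the search does not stop early.* Fix a large integer $j_1$. For an integer $M\ge1$, let $\Omega_M$ be the event that
$$|N_j/\mathbb EN_j-1|\le(\kappa_jk^*)^{-1/4}\quad\text{for all }j_1\le j\le j^*-M.$$
As $\operatorname{Var}N_j\le\mathbb ES_j$, Chebyshev's inequality gives
$$\mathbb P(\Omega_M^c)\le K\sum_{j\le j^*-M}(k^*/\kappa_j)^{1/2}\le Ke^{-\alpha hM/2}.$$
In this step $K$ does not depend on $M$. For $j_1+3\le j\le j^*-M$ we have $|\overline D_j|\ge(k^*)^{-1/2}/K$. So on $\Omega_M$, for large $n$,
$$|D_j/\overline D_j-1|\le K(k^*/\kappa_j)^{1/4}\le Ke^{-\alpha h(j^*-j)/4}.$$
Taking $j=j_0$ and $j=j_0+1$, and then letting $M\to\infty$, shows that $\widehat\lambda\to\lambda$ in probability.

For large $M$, the same bound gives $\sqrt{N_{j-1}}|D_j|\ge e^{\alpha hM/2}/K>c$ throughout this range of $j$. Let $\widetilde\jmath$ be the outcome of the search started at $j^*-M$ instead of $j_0$. We have shown that
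$$\limsup_n\mathbb P(\widehat\jmath\ne\widetilde\jmath)\le Ke^{-\alpha hM/2}. \tag{16}$$

*Step 2: limits near $j^*$.* It suffices to work along subsequences on which $\sqrt{\kappa_{j^*}}\,b_{j^*}$ converges. Let $j=j^*+i$, where $i$ ranges over any fixed finite set of integers.

The summands of $N_j$ are bounded, and $\operatorname{Var}N_j\sim\mathbb ES_j\to\infty$. The cells do not overlap, so the covariances between distinct counts are $O((k^*)^2/n)=o(k^*)$. Put $c_\phi=L_{\phi^2}(\alpha)/L_\phi(\alpha)^2$. Lindeberg's theorem gives, jointly in $i$,
$$\sqrt{\kappa_j/c_\phi}\;e_j\xrightarrow{d}Z_i,$$
where the $Z_i$ are independent standard Gaussian variables. Also $N_j/\kappa_j\to L_\phi(\alpha)$ and $N_j^2/(S_j\kappa_j)\to1/c_\phi$ in probability. Therefore
$$\sqrt{N_{j-1}}\,D_j\xrightarrow{d}\mathcal D_i:=b'(\lambda e^{-\alpha h/2})^i+c_1Z_{i-3}+c_2Z_{i-2}+c_3Z_{i-1},$$
with nonzero constants $b',c_1,c_2,c_3$ that do not depend on $i$.

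Now consider the regression computed at this deterministic $j$. We have $b_{j+l}-b_j\widehat\lambda^{\,l}=o_{\mathbb P}(\kappa_j^{-1/2})$. By (15), the response vector is therefore
$$\mathsf X\,\big(\log(\kappa_jL_\phi(\alpha)),\ \alpha,\ b_j\big)^\top+(e_{j+l})_{0\le l\le J}+o_{\mathbb P}(\kappa_j^{-1/2}).$$
The limiting design has rank 3, because $J\ge2$ and $0<\lambda<1$. The weights are asymptotically equivalent to the inverse asymptotic variances of the $e_{j+l}$.

It follows that the coefficients have errors $O_{\mathbb P}(\kappa_j^{-1/2})$ and that $\kappa_j\widehat V$ has a positive limit. By the delta method, $(\widehat\gamma-\gamma)/\widehat\sigma$ converges to a standard Gaussian variable $\mathcal T_i$, which is a linear combination of $Z_i,\dots,Z_{i+J}$. This convergence is joint with that to the $\mathcal D_i$. Moreover $\widehat k/\kappa_j=1+O_{\mathbb P}(\kappa_j^{-1/2})$, so
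$$\log\frac{\widehat C(n/k^*)^{\widehat\gamma}}{C(n/k^*)^\gamma}=\widehat\gamma\log\frac{\widehat k}{k^*}-\gamma\log\frac{\kappa_j}{k^*}=O_{\mathbb P}\big((k^*)^{-1/2}\big).$$

*Step 3: the selected index.* Let $I=\min\{i\ge-M:|\mathcal D_i|\le c\}$. The variables $\mathcal D_0,\mathcal D_3,\dots$ are independent and Gaussian, with bounded means and a common positive variance. Hence $I$ is almost surely finite.

Since $\mathbb P(|\mathcal D_i|=c)=0$, Step 2 shows that $\widetilde\jmath-j^*$ and the studentised estimator computed at $\widetilde\jmath$ converge jointly to $(I,\mathcal T_I)$. The event $\{I=i\}$ depends only on $(Z_l)_{l<i}$, so it is independent of $\mathcal T_i$. Thus $\mathcal T_I$ is standard Gaussian.

Letting $M\to\infty$ in (16) gives the Gaussian limit in (i), and shows that $\widehat\jmath-j^*=O_{\mathbb P}(1)$. The other assertions of (i) hold at each $j^*+i$ by Step 2, so they hold at $\widehat\jmath$.

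For (ii), Theorem 1 with $k_n=k^*$ gives $\log(\widehat\xi_{\beta_n}/\xi_{\beta_n})=(\widehat\gamma-\gamma)\log d_n+o_{\mathbb P}(v_n)$. Since $\log(\widehat k/(np_n))=\log d_n+O_{\mathbb P}(1)$, the result follows from (i). □

The proof of Theorem 3 needs a lower bound on the distance between two expectiles. For $p=1-\beta$, let
$$\Lambda_F(y)=(1-2p)\Pi_F(y)-p(y-\mu_F).$$
By (1), this decreasing function vanishes at $\xi_\beta(F)$.

**Lemma 1.** *Consider a family of distributions on which $\mathbb E|Y|$ and $1/G_0(1)$ are bounded. Suppose that on $[1,\infty)$, $X$ has a hazard rate with values in a fixed interval $[\alpha_-,\alpha_+]\subset(1,\infty)$. Let $F,F'$ be members of the family, with expectiles $\xi,\xi'$ and quantiles $q,q'$ at level $1-p$. Then, for small $p$ and uniformly over the family, $\overline F(\xi)\asymp p$ and*
$$\left|\log\frac{\xi'}\xi\right|\ge\frac1K\min\left(1,\frac{|\Lambda_{F'}(\xi)-\Lambda_F(\xi)|}{p\,\xi}\right),\qquad \left|\log\frac{q'}q\right|\ge\frac1{\alpha_+}\left|\log\frac{\overline{F'}(q)}p\right|.$$

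**Proof.** For $y\ge e$, the bounds on the hazard rate give
$$(\alpha_+-1)^{-1}\le\frac{\Pi_F(y)}{y\overline F(y)}\le(\alpha_--1)^{-1}.$$
They also give $\inf_F\overline F(y)>0$ for each $y$. So $\xi$ and $q$ tend to infinity uniformly as $p\to0$, and (1) yields $\overline F(\xi)\asymp p$.

If $|\log(\xi'/\xi)|\le1$, the slope of $\Lambda_{F'}$ between $\xi$ and $\xi'$ is at most $\overline{F'}(\xi'/e)+p\le Kp$ in absolute value. Hence $|\Lambda_{F'}(\xi)|\le Kp\,\xi|\log(\xi'/\xi)|$, which gives the first inequality. The second holds because $x\mapsto\log\overline{F'}(e^x)$ is $\alpha_+$-Lipschitz on $[1,\infty)$. □

**Proof of Theorem 3.** Condition (2) holds with $k_n=k_n^*$. The upper bound in (i) follows from Theorem 2(i), (8) and (14). The upper bound in (ii) follows from Theorem 2(i) and (4).

For the lower bounds we superimpose infinitely many perturbations, a device used for regression by Antos et al. (2000). Suppose that $R_n/w_n$ is unbounded, or $Q_n/w_n$ in case (ii). Then one of the terms of that rate, say $r_n$, satisfies $w_{n_j}\le8^{-j}r_{n_j}$ along a sequence $(n_j)_{j\ge1}$. This sequence may be taken to start as late, and to grow as fast, as we wish. Let $\vartheta_j(F)$ be the logarithm of the expectile, or of the quantile in case (ii), at level $\beta_{n_j}$.

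We construct distributions $F_\omega\in\mathcal F$, $\omega\in\{0,1\}^{\mathbb N}$, with the following property. For large $j$, whenever $\omega$ and $\omega'$ differ only in that $\omega_j=0$ and $\omega'_j=1$,
$$|\vartheta_j(F_{\omega'})-\vartheta_j(F_\omega)|\ge\frac{4^{-j}r_{n_j}}K,\qquad 1-\mathrm{TV}\big(F_\omega^{\otimes n_j},F_{\omega'}^{\otimes n_j}\big)\ge\frac1K. \tag{17}$$
Here TV is the total variation distance. Each family below satisfies the assumptions of Lemma 1. In each, $F_\omega$ (in total variation) and $\vartheta_j(F_\omega)$ are continuous in $\omega$, which ensures measurability.

Property (17) suffices. Given estimators $T_n$, let $\epsilon_j(\omega)$ be the probability under $F_\omega$ that
$$|\log T_{n_j}-\vartheta_j(F_\omega)|\ge2^jw_{n_j}/(2K).$$
By (17), $\epsilon_j(\omega)+\epsilon_j(\omega')\ge1/K$. Integrate with respect to the fair coin-tossing measure. Fatou's lemma gives $\int\limsup_j\epsilon_j(\omega)\,d\omega\ge1/(2K)$. So for some $\omega$, the error under $F_\omega$ is not $O_{\mathbb P}(w_n)$.

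In each construction, $p$ stands for $p_{n_j}$, and $\xi$ and $q$ refer to $F_\omega$. Since $r_n\to0$, the minimum with 1 in Lemma 1 is harmless.

*The extrapolation term.* As in Hall and Welsh (1984), we change the tail index beyond a high threshold. Let $\mathcal E$ be a standard exponential variable. Put $u_j=\log(n_j/k^*_{n_j})$ and $\delta_j=2^{-j}|A(e^{u_j})|$. Let $F_\omega$ be the law of $Y_\omega=\exp\int_0^{\mathcal E}g_\omega(u)\,du$, where
$$g_\omega(u)=\gamma_0+A(e^u)\mathbb 1\{u\ge u_0\}+\sum_{j\ge1}\omega_j\delta_j\mathbb 1\{u\ge u_j\}.$$
Take $u_0$ large and $u_0<u_1<\cdots$. Then all the $g_\omega$ take values in one compact subinterval of $(0,1)$. The hazard rate of $\log Y_\omega$ at the point $\int_0^ug_\omega$ is $1/g_\omega(u)$.

Let $\gamma_\omega=\gamma_0+\sum_j\omega_j\delta_j\in[\gamma_0,1)$. By (10), $\sum_{j:u_j>u}\delta_j=o(|A(e^u)|)$, so $g_\omega(u)-\gamma_\omega\sim A(e^u)$. Integrating, we get for every $z>0$
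$$\frac{\log q_{1-1/(tz)}-\log q_{1-1/t}-\gamma_\omega\log z}{A(t)}\to\frac{z^\rho-1}\rho.$$
This is equivalent to $\mathcal C_2(\gamma_\omega,\rho,A)$ (de Haan and Ferreira, 2006, Theorem 2.3.9). By Proposition 2, $F_\omega\in\mathcal F$.

Let $H$ and $H'$ be the hazard rates of $\log Y_\omega$ and $\log Y_{\omega'}$, and let $G$ be the survival function of $\log Y_\omega$. The two rates agree up to the point where $G=e^{-u_j}$. On $[u_j,\infty)$, both $g_\omega$ and $g_{\omega'}$ take values in one interval of length $K|A(e^{u_j})|$, by (10). So $|H-H'|\le K|A(e^{u_j})|$ beyond that point. The Kullback–Leibler divergence is thus
$$\int\Big(H\log\frac H{H'}-H+H'\Big)G\le\int\frac{(H-H')^2}{H'}\,G\le KA^2(e^{u_j})e^{-u_j}\le\frac K{n_j}.$$
The inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6) gives the second part of (17).

For the first part, note that $Y_{\omega'}=Y_\omega\exp(\delta_j(\mathcal E-u_j)_+)$. Since $u_j\sim(\log n_j)/(1+2|\rho|)$ and $n_jp=O(1)$, we have $\log(1/p)-u_j\ge\log(1/p)/K$. The log-quantiles differ by exactly $\delta_j(\log(1/p)-u_j)$.

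By Lemma 1, the event $\{Y_\omega>\xi\}$ has probability of order $p$, and on it $\mathcal E\ge\log(1/p)-K$. As $Y_{\omega'}\ge Y_\omega$,
$$\Lambda_{F_{\omega'}}(\xi)-\Lambda_{F_\omega}(\xi)\ge(1-2p)\,\mathbb E\big[(Y_{\omega'}-Y_\omega)\mathbb 1\{Y_\omega>\xi\}\big]\ge p\,\xi\,\delta_j\log(1/p)/K.$$
Since $\delta_j\log(1/p)\asymp2^{-j}r_{n_j}$, Lemma 1 gives (17).

*The irregularity term.* Let $F_\circ$ be the law constructed above for $\omega=(0,0,\dots)$. Put $x_j=\vartheta_j(F_\circ)$ and $\eta_j=2^{-j}|A(1/p_{n_j})|^{1/(m+1)}$. We may assume that $x_1>2$, $x_{j+1}>x_j+2$ and $\eta_j\le1$. Let $\psi$ be smooth, with compact support in $(-1,1)$, and equal to the exponential function near 0. For a small $\theta>0$, put
$$\Psi_j(x)=\theta\,p_{n_j}\,\eta_j^{m+2}\,\psi\big((x-x_j)/\eta_j\big).$$
Define $F_\omega$ by adding $\sum_j\omega_j(\Psi_j^{(m)}+\Psi_j^{(m+1)})$ to the function $G_0$ of $F_\circ$.

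On $[x_j-1,x_j+1]$, the density of $X$ under $F_\circ$ is of order $p$, and it is changed by at most $K\theta p$. For small $\theta$, we therefore obtain probability distributions that satisfy the assumptions of Lemma 1.

The function $G_m$ changes by $(-1)^m\sum_j\omega_j(\Psi_j+\Psi_j')$. The $j$th term is $O(2^{-j}p|A(1/p)|)$, and it is supported where $t(x)\asymp1/p$. Hence $F_\omega$ satisfies $\mathcal C_2^{(m)}(\gamma_0,\rho,A)$. The total variation distance in (17) is at most $Kn_jp\,\eta_j$, which tends to 0.

Since $\Pi(e^x)=\int_x^\infty e^uG_0(u)\,du$, the function $\Pi(e^x)$ changes by $-e^x\sum_j\omega_j\Psi_j^{(m)}(x)$. In particular the mean is unchanged, and $\vartheta_j(F_\omega)=x_j$ when $\omega_j=0$. In the expectile case and the quantile case respectively,
$$|\Lambda_{F_{\omega'}}(\xi)-\Lambda_{F_\omega}(\xi)|=(1-2p)\,\theta\,p\,\xi\,\eta_j^2,\qquad \overline F_{\omega'}(q)=p\,(1+\theta\eta_j+\theta\eta_j^2).$$
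Lemma 1 gives separations of at least $\eta_j^2/K$ and $\eta_j/K$. This proves (17) in both cases.

*The left-tail term.* This term occurs only in (i). Start from the law of $Y_{(0,0,\dots)}\mathbb 1\{\mathcal E>1\}$ in the first construction. It has the same right tail as $F_\circ$, and an atom of mass greater than $1/2$ at 0. Take $n_1\ge2$. For every $j$ with $\omega_j=1$, move mass $2^{-j}/n_j$ from 0 to $-n_j^{1/s}$.

The resulting law $F_\omega$ has $\mathbb EY_-^s\le1$, so it belongs to $\mathcal F$. The total variation distance in (17) is at most $2^{-j}$. On $(0,\infty)$ the function $\Pi$ does not depend on $\omega$, and therefore
$$|\Lambda_{F_{\omega'}}(\xi)-\Lambda_{F_\omega}(\xi)|=p\,2^{-j}n_j^{1/s-1}.$$
By Lemma 1, $\xi\asymp p^{-\gamma_0}$ uniformly in $\omega$, and the separation is at least $2^{-j}n_j^{1/s-1}p^{\gamma_0}/K$. This is (17), and the proof is complete. □
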